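# A One-Inequality Proof of Convergence for dEBORA

Claude

*Autonomous unpublished manuscript*

## Abstract

The low-rank adaptation method dEBORA selects ranks by running the away-step Frank–Wolfe algorithm on biased stochastic hypergradients. Its main guarantee bounds the expected smallest Frank–Wolfe gap by $O(T^{-1/2})$. Existing proofs of such bounds separate good iterations from bad ones and count them. We replace that argument with one telescoping inequality, valid at every iteration whatever the gradient error. It gives the published bound over the whole published parameter range, and strengthens it to a mean-square bound. We keep two conventions that the original proof uses but its statement leaves implicit, and show that the statement is false without either one.

## 1 Introduction

Low-rank adapters make fine-tuning inexpensive once a rank has been chosen for each layer. The dEBORA method of Zangrando, Venturini, Rinaldi and Tudisco (2025), cited below as [Z], treats this choice as the upper level of a bilevel problem and solves it with a stochastic away-step Frank–Wolfe algorithm. The central guarantee, [Z, Theorem 6.2], is a convergence rate for smooth nonconvex objectives.

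The difficulty is that a *drop step*, which removes a vertex from the representation of the iterate, may barely decrease the objective. The usual remedy is to show that at least half of the iterations are not drop steps and to sum over those alone. With random gradients this is awkward, because the selected iterations depend on the errors one wants to average.

In this paper we avoid selecting iterations. We add to the objective a charge for each active vertex, priced at the square of the smallest gap seen so far. This price has three useful properties:

- It never increases, so updating it costs nothing.
- It is at most its initial value, so a condition on the initial gap suffices.
- It is known before the next minibatch is drawn, so the error can be averaged directly.

All iterations then satisfy the same inequality, and summing it proves the theorem. The complete proof is in Appendices A and B. Beyond elementary probability, it uses only the descent lemma.

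Section 2 discusses earlier proofs, Section 3 recalls the algorithm, and Section 4 states the results and compares them with [Z]. Appendices C to E contain complements that the main proof does not use.

## 2 Related Work

**Nonconvex Frank–Wolfe methods.** Lacoste-Julien (2016) proved the $O(T^{-1/2})$ rate for the basic method. Stochastic and inexact versions are analyzed by Reddi et al. (2016), Venturini et al. (2023) and Hu (2026). These algorithms take no away steps, so drop steps do not arise.

**Away steps.** For the away-step method (Guélat & Marcotte, 1986), counting drop steps is standard; see Lacoste-Julien & Jaggi (2015) and, recently, Giang-Tran et al. (2026). Goldfarb et al. (2017) combine the count with concentration bounds and a rearrangement lemma for strongly convex stochastic problems.

The proofs closest to ours are those of Bomze et al. (2020, Theorem 5.1) for exact gradients, [Z, Appendix D], and Palmieri et al. (2026, Theorem 3.4) for deterministically bounded errors. Each examines three kinds of step, partitions the iterations accordingly, solves a recurrence for the active-set size, sums over two of the classes, and reconciles a linear decrease with a quadratic one. The last two also begin with a chain of comparisons that bounds the relative error at every iteration.

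We take from these works the three kinds of step and the elementary decrease estimates. We need neither the bound on the relative error at every iteration, nor the partition, the count, or the separate sums.

**Amortized analysis.** Paying in advance for a later deletion is the potential method described by Tarjan (1985). Our contribution is the choice of potential, in particular the use of the running minimum of the gap to set the price.

## 3 Rank Selection with Stochastic Away-Step Frank–Wolfe

The upper-level problem of dEBORA is

$$
f^*=\min_{s\in S}f(s),\qquad S=\{s\in\mathbb R^r: s\ge\varepsilon,\ \|s\|_1\le\tau+r\varepsilon\}.
$$

The set $S$ is a simplex, and $\Delta$ denotes its diameter. We assume that $\nabla f$ is Lipschitz on $S$ with constant $M>0$, and write $L=M\Delta^2$. The descent lemma (Bertsekas, 2016) then gives

$$
f(s)-f(s+t(z-s))\ge t\,\nabla f(s)^\top(s-z)-\tfrac12Lt^2,\qquad s,z\in S,\quad t\in[0,1]. \tag{1}
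$$

The *active set* $S_n$ of an iterate $s_n$ consists of the vertices with positive barycentric weight. Given a starting point $s_0\in S$ and a precision $\widetilde p>0$, iteration $n$ draws an estimate $\widetilde G(s_n)$ of $\nabla f(s_n)$ and proceeds as follows.

**Frank–Wolfe direction.** Take a vertex $z_n$ minimizing $\widetilde G(s_n)^\top z$. Set $h_n=z_n-s_n$ and $\widetilde g_n=-\widetilde G(s_n)^\top h_n$.

**Stopping test.** Stop if $\widetilde g_n\le\widetilde p$. An iteration that does not stop is called *completed*.

**Away direction.** Take $y_n\in S_n$ maximizing $\widetilde G(s_n)^\top y$, and set $b_n=s_n-y_n$.

**Update.** Let $d_n=h_n$ if $\widetilde g_n\ge-\widetilde G(s_n)^\top b_n$, and $d_n=b_n$ otherwise. Set $s_{n+1}=s_n+\alpha_nd_n$ with $0<\alpha_n\le\alpha_n^{\max}$. Here $\alpha_n^{\max}$ is the largest feasible step, which is $1$ when $d_n=h_n$.

The truncation in [Z, Algorithm 1] removes entries smaller than $\varepsilon$. Points of $S$ have no such entries, so the feasible set stays fixed, as it does in the analysis of [Z].

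A Frank–Wolfe step multiplies all weights by $1-\alpha_n$ and adds $\alpha_n$ to the weight of $z_n$. An away step multiplies them by $1+\alpha_n$ and subtracts $\alpha_n$ from the weight of $y_n$. Thus any step activates at most one vertex, a maximal Frank–Wolfe step leaves exactly one vertex active, and a maximal away step lowers $|S_n|$ by one.

## 4 Theoretical Properties of the Algorithm

Stationarity is measured by the gaps

$$
g_n^{FW}=\max_{s\in S}\nabla f(s_n)^\top(s_n-s),\qquad g_T^*=\min_{0\le n\le T-1}g_n^{FW}.
$$

The error of the gradient estimate is measured by

$$
e(s,s_n)=\big(\nabla f(s_n)-\widetilde G(s_n)\big)^\top(s-s_n),\qquad \xi_n=\max_{s\in S}|e(s,s_n)|.
$$

Let $\mathbb E_n$ denote expectation conditional on everything that precedes the $n$-th draw.

**Assumption 4.1.** There is $\chi\ge0$ such that $\mathbb E_n[\xi_n]\le\chi$ for all $n$.

Assumption 6.1 of [Z] requires $\mathbb E_n[e(s,s_n)^2]\le\chi^2$ for all $s\in S$. In [Z, Eq. (21)] it is applied at $s=z_n$, so $s$ is allowed to depend on the sample. Taking $s$ to be a maximizer of $|e(s,s_n)|$ gives Assumption 4.1. The variance bound $\mathbb E_n\|\nabla f(s_n)-\widetilde G(s_n)\|^2\le\bar\sigma^2$ also implies it, with the same $\chi=\bar\sigma\Delta$ as in [Z].

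**Theorem 4.2.** *Let Assumption 4.1 hold with*

$$
\chi\le\frac{\eta}{2+2\eta}\,\widetilde p,\qquad 0\le\eta<1. \tag{2}
$$

*Let $T\ge1$, and suppose that iterations $0,\dots,T-1$ are completed with*

$$
\alpha_n\ge\bar\alpha_n=\min\Big(\alpha_n^{\max},\frac{\widetilde g_n}{L}\Big),\qquad f(s_n)-f(s_{n+1})\ge\rho\,\bar\alpha_n\widetilde g_n, \tag{3}
$$

*where $\rho>0$ and $\rho\,g_0^{FW}\le L$. Let $\ell$ be a constant with $|S_n|\ge\ell$ for all $n\le T$; the value $\ell=1$ is always admissible. Then*

$$
\mathbb E\big[(g_T^*)^2\big]\le\frac{1+\eta}{(1-\eta)\,T}\left(\frac{2L}{\rho}\big(f(s_0)-f^*\big)+\big(|S_0|-\ell\big)\big(g_0^{FW}\big)^2\right). \tag{4}
$$

*In particular, if $|S_n|\ge|S_0|$ for all $n\le T$, as happens when $s_0$ is a vertex, then*

$$
\mathbb E[g_T^*]\le\sqrt{\frac{2\Delta^2M\,(f(s_0)-f^*)}{T\rho\,(1-\eta)^2}}. \tag{5}
$$

Inequality (5) is the conclusion of [Z, Theorem 6.2]. That theorem assumes (2), (3) and

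$$
\eta<\frac13,\qquad 0<\rho\le\frac{(1-3\eta)L}{2(1-\eta)^2g_0^{FW}}. \tag{6}
$$

Since $1-3\eta\le(1-\eta)^2$, condition (6) implies $\rho g_0^{FW}\le L/2$. The whole published parameter range is therefore covered.

To prove the theorem, define

$$
\gamma_n=\min_{k\le n}g_k^{FW},\qquad \theta_n=\frac{\xi_n}{\widetilde p},\qquad \Phi_n=\frac{2L}{\rho}\big(f(s_n)-f^*\big)+\big(|S_n|-\ell\big)\gamma_n^2\ \ge0 .
$$

The next lemma is deterministic and places no restriction on the size of the error. It is proved in Appendix A, and Appendix B deduces the theorem from it.

**Lemma 4.3.** *If $\rho g_0^{FW}\le L$, every completed iteration satisfying (3) obeys*

$$
\Phi_n-\Phi_{n+1}\ge(1-4\theta_n)\,\gamma_n^2. \tag{7}
$$

**Remark 4.4.** The proof in [Z] relies on two conventions that its statement does not spell out:

- The inequality $|S_0|\le|S_T|$ holds for every $T$ [Z, Eq. (30)].
- The error bound applies at sample-dependent points [Z, Eq. (21)].

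We use the same conventions for (5). Appendix D shows that (5) is false if either one is dropped, even under (6). Inequality (4) covers arbitrary starting points.

Two other steps of the original proof do not follow from its hypotheses. Its Eq. (21) treats a moment bound as a bound on every sample, and its Eq. (28) uses (6) with $g_n^{FW}$ in place of $g_0^{FW}$. Our argument needs neither step.

Like [Z, Eq. (25)], Theorem 4.2 concerns iterations at which the algorithm has not stopped. The same potential also handles early stopping, and shows what remains true when the error is controlled only at fixed points. The proof is in Appendix C.

**Proposition 4.5.** *Theorem 4.2 has the following variants.*

1. *If Assumption 4.1 is weakened to $\mathbb E_n|e(s,s_n)|\le\chi$ for each fixed $s\in S$, then (4) and (5) hold with $\min(g_T^*,2L)$ in place of $g_T^*$. In particular, they hold unchanged if $g_0^{FW}\le2L$.*
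2. *If the algorithm may stop early, then (4) and (5) hold with $g_T^*\mathbf 1_A$ in place of $g_T^*$, where $A$ is the event that the first $T$ iterations are completed.*

## 5 Conclusion

Charging each active vertex the square of the best gap so far makes all steps of the away-step method satisfy one inequality. The convergence theorem of dEBORA follows by summing it and taking expectations. The argument needs only a first moment of the error and controls the second moment of the gap.

## References

D. Bertsekas. *Nonlinear Programming*. Athena Scientific, 2016.

I. M. Bomze, F. Rinaldi, and D. Zeffiro. Active set complexity of the away-step Frank–Wolfe algorithm. *SIAM Journal on Optimization*, 30(3):2470–2500, 2020. Numbering as in arXiv:1912.11492.

K.-H. Giang-Tran, S. Shafiee, and N. Ho-Nguyen. Auto-conditioned Frank–Wolfe algorithms. arXiv:2605.15512, 2026.

D. Goldfarb, G. Iyengar, and C. Zhou. Linear convergence of stochastic Frank Wolfe variants. arXiv:1703.07269, 2017.

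J. Guélat and P. Marcotte. Some comments on Wolfe's 'away step'. *Mathematical Programming*, 35(1):110–119, 1986.

T. Hu. Robustness of the Frank–Wolfe method under inexact oracles and the cost of linear minimization. arXiv:2601.11548, 2026.

S. Lacoste-Julien. Convergence rate of Frank–Wolfe for non-convex objectives. arXiv:1607.00345, 2016.

S. Lacoste-Julien and M. Jaggi. On the global linear convergence of Frank–Wolfe optimization variants. In *Advances in Neural Information Processing Systems*, 2015.

A. Palmieri, F. Rinaldi, S. Salzo, and S. Venturini. Iteration complexity of inexact projection-free methods for bilevel optimization. arXiv:2602.23076, 2026.

S. J. Reddi, S. Sra, B. Póczos, and A. Smola. Stochastic Frank–Wolfe methods for nonconvex optimization. arXiv:1607.08254, 2016.

R. E. Tarjan. Amortized computational complexity. *SIAM Journal on Algebraic and Discrete Methods*, 6(2):306–318, 1985.

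S. Venturini, A. Cristofari, F. Rinaldi, and F. Tudisco. Learning the right layers: a data-driven layer-aggregation strategy for semi-supervised learning on multilayer graphs. In *International Conference on Machine Learning*, pp. 35006–35023, 2023.

[Z] E. Zangrando, S. Venturini, F. Rinaldi, and F. Tudisco. dEBORA: Efficient bilevel optimization-based low-rank adaptation. In *International Conference on Learning Representations*, 2025.

## A Proof of Lemma 4.3

Let $\delta_n=\frac{2L}{\rho}\big(f(s_n)-f(s_{n+1})\big)$. By (3), $\delta_n\ge2L\bar\alpha_n\widetilde g_n\ge0$. Since $0\le\gamma_{n+1}\le\gamma_n$ and $|S_{n+1}|\ge\ell$,

$$
\Phi_n-\Phi_{n+1}\ge\delta_n+\big(|S_n|-|S_{n+1}|\big)\gamma_n^2. \tag{8}
$$

The stopping test gives $\widetilde g_n>\widetilde p$, so $\xi_n\le\theta_n\widetilde g_n$. The gaps $g_n^{FW}$ and $\widetilde g_n$ are maxima over $S$ of two functions that differ by at most $\xi_n$. Hence

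$$
\gamma_n\le g_n^{FW}\le\widetilde g_n+\xi_n\le(1+\theta_n)\,\widetilde g_n. \tag{9}
$$

Suppose that $\bar\alpha_n=\widetilde g_n/L$. Then $\delta_n\ge2\widetilde g_n^{\,2}$, and at most one vertex is activated. By (9) and $(1+\theta_n)^{-2}\ge1-2\theta_n$, the right side of (8) is at least

$$
2\widetilde g_n^{\,2}-\gamma_n^2\ge(1-4\theta_n)\gamma_n^2 .
$$

Otherwise $\alpha_n=\alpha_n^{\max}<\widetilde g_n/L$. A maximal away step removes a vertex, so the right side of (8) is at least $\gamma_n^2$.

A maximal Frank–Wolfe step has $L<\widetilde g_n$ and $|S_{n+1}|=1$, so the right side of (8) is at least $\delta_n\ge0$. We may therefore assume $\theta_n\le1/4$. Using $L/\rho\ge g_0^{FW}\ge\gamma_n$, then (1) with $z=z_n$ and $t=1$, and finally (9), we get

$$
\delta_n\ge\gamma_n\big(2\widetilde g_n-2\xi_n-L\big)\ge(1-2\theta_n)\,\gamma_n\widetilde g_n\ge\frac{1-2\theta_n}{1+\theta_n}\,\gamma_n^2\ge(1-4\theta_n)\gamma_n^2 .\qquad\blacksquare
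$$

## B Proof of Theorem 4.2

The value $\gamma_n$ is determined before the $n$-th draw, and (2) gives $\mathbb E_n[1-4\theta_n]\ge\frac{1-\eta}{1+\eta}$. Sum (7) over $n<T$, using $\Phi_T\ge0$ and $\gamma_n\ge g_T^*$:

$$
\Phi_0\ge\sum_{n=0}^{T-1}\mathbb E\big[(1-4\theta_n)\gamma_n^2\big]\ge\frac{1-\eta}{1+\eta}\sum_{n=0}^{T-1}\mathbb E[\gamma_n^2]\ge\frac{1-\eta}{1+\eta}\;T\;\mathbb E\big[(g_T^*)^2\big].
$$

This is (4). For (5), take $\ell=|S_0|$ and use $\mathbb E[g_T^*]^2\le\mathbb E[(g_T^*)^2]$ and $1+\eta\le(1-\eta)^{-1}$. $\blacksquare$

## C Proof of Proposition 4.5

**Part 1.** Replace $\gamma_n$ by $\min(\gamma_n,2L)$ and $\xi_n$ by $\max(g_n^{FW}-\widetilde g_n,0)$. Inequalities (8) and (9) remain valid. The last display of Appendix A is replaced by

$$
\delta_n\ge2L\widetilde g_n\ge\gamma_n\widetilde g_n\ge(1-\theta_n)\gamma_n^2,
$$

so (7) still holds. The new $\xi_n$ is at most $|e(v_n,s_n)|$, where $v_n$ is a vertex attaining $g_n^{FW}$. This vertex can be chosen before the draw, so $\mathbb E_n[\xi_n]\le\chi$ and Appendix B applies.

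**Part 2.** Suppose first that $\rho\le1$. If the algorithm stops at iteration $n$, set $\Phi_{n+1}=0$. Inequality (1) with $z=v_n$ and $t=\rho\gamma_n/L\le1$ gives $\Phi_n\ge(2-\rho)\gamma_n^2\ge\gamma_n^2$. Thus (7) also holds at the stopping iteration. Repeat Appendix B with the $n$-th term multiplied by the indicator that iteration $n$ is reached. This indicator is known before the draw and is at least $\mathbf 1_A$.

If $\rho>1$, then $g_0^{FW}<L$, and we may use the $\xi_n$ of Part 1 without changing $\gamma_n$. Let $I_n\ge\mathbf 1_A$ indicate that iteration $n$ is completed. Given a past that reaches iteration $n$, the variable $I_n$ is nondecreasing in $\widetilde g_n$, while $\theta_n$ is nonincreasing in $\widetilde g_n$. Their conditional covariance is therefore nonpositive, which gives

$$
\mathbb E_n\big[I_n(1-4\theta_n)\big]\ge\frac{1-\eta}{1+\eta}\,\mathbb E_n[I_n].
$$

Repeat Appendix B with the $n$-th term multiplied by $I_n$. $\blacksquare$

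## D Additional Details for Remark 4.4

Take $\tau=1$ and translate $S$ so that its vertices are $0$ and the unit vectors $u_1,\dots,u_r$. Both objectives below are linear with $f^*=0$. Hence every $L>0$ is admissible and $g_n^{FW}=f(s_n)$. In both examples we take $\alpha_n=\alpha_n^{\max}$.

**An arbitrary starting point.** Let $r=32$ and $f(s)=\sum_is_i$, and let every coordinate of the starting point equal $1/96$. Use exact gradients and set

$$
\eta=\chi=0,\qquad \widetilde p=\tfrac1{10},\qquad L=\tfrac13,\qquad\rho=\tfrac12 .
$$

Then (2) and (6) hold. While $0<f(s_n)\le1/3$, the away slope $1-f(s_n)$ exceeds $\widetilde g_n=f(s_n)$. Each step is therefore a drop step and satisfies (3). For $n\le16$, the iterate $s_n$ has $32-n$ nonzero coordinates, each equal to $1/(96-n)$, and the algorithm has not stopped. For $T=16$ we get $g_T^*=17/81$, whereas the right side of (5) is $1/6$.

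**An error bound at fixed points only.** Split the coordinates into blocks $B_0,\dots,B_{50}$ of size $576$. Let $f(s)=c^\top s$ with $c_i=1-k/100$ for $i\in B_k$, and start at a vertex of block $B_0$. At a vertex of block $B_k$ with $k<50$, let $\widetilde G=c-2u_J$, where $J$ is uniform on $B_{k+1}$. Elsewhere let $\widetilde G=c$.

For fixed $s\in S$, the error is either zero or twice the $J$-th coordinate of $s$. Its second moment is thus at most $4/576=1/144$. Conditions (2) and (6) hold with

$$
\chi=\tfrac1{12},\qquad\eta=\tfrac15,\qquad\widetilde p=1,\qquad L=\tfrac1{75},\qquad\rho=\tfrac1{300}.
$$

Each of the first $50$ iterations has $\widetilde g_n=2.01$ and moves to $u_J$. It decreases $f$ by $0.01\ge2.01\rho$, so (3) holds. For $T=50$ we get $g_T^*=0.51$ on every run, whereas the right side of (5) is $1/2$.

## E A Note on the Hypergradient Estimate

The convergence proof does not use the hypergradient error bound of [Z, Theorem 4.1]. When the lower level is unconstrained, that bound also has a short proof, which shows that its hypothesis is degenerate in this case.

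In the notation of [Z], fix $s$ and let $P(\mathcal B)=\langle\partial_\Psi L_2^*,\Psi(\mathcal B,s)\rangle$. This polynomial is homogeneous of degree $d\ge2$ in $\mathcal B$. Lower-level stationarity says that $\nabla P(\mathcal B^*)=0$, so Euler's identity gives

$$
\nabla^2P(\mathcal B^*)\,\mathcal B^*=(d-1)\nabla P(\mathcal B^*)=0 .
$$

The theorem assumes that $\nabla^2P(\mathcal B^*)=\partial_\Psi L_2^*\,\partial_{\mathcal B}^2\Psi^*$ is invertible for every $s$. This forces $\mathcal B^*(s)=0$. The hypergradient and its approximation $G(s)$ then both vanish, so the error is zero. We make no claim here about the Stiefel or oblique variants.
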